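\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private SGD on Unbounded Domains:\\ The Minimax Rate for Non-Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

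\begin{document}
\maketitle

\begin{abstract}
We determine the minimax excess population risk of $(\epsilon,\delta)$-differentially private stochastic convex optimization over all of $\R^d$. The losses are nonnegative, bounded at the origin and $\alpha$-H\"older smooth, with $\alpha\in[0,1]$. If the population minimizer has norm at most $D$ and risk at most $\nu$, then the rate is, up to universal constants,
\[
\min\bigg\{1,\ \sqrt{\frac{\nu D^{1+\alpha}k^{(1-\alpha)/2}}{n}}+D^{1+\alpha}\,\frac{\min\{d,\sqrt{d\log(1/\delta)}\}}{n\epsilon}\bigg\},
\qquad k=\min\big\{d,\ D^2\nu^{-\frac{2}{1+\alpha}}\big\}.
\]
The first term is also a lower bound without privacy. For $\alpha<1$ it can be polynomially smaller than both the classical norm-based rate and the classical parametric rate. For the hinge loss with $d\le D^2$ it equals $D^{1/2}d^{1/4}/\sqrt n$. When $d\ge\log(1/\delta)$, the minimax rate is attained by noisy SGD with no projection and no clipping, whose noise grows with the norm of the current iterate. This answers the question of Wang, Lei, Ying and Zhang on gradient perturbation in an unbounded domain. A private validation step removes the need to know $D$ and $\nu$, at a cost polylogarithmic in $D$. The main tool is a bound of order $\sqrt d$, free of logarithms, on linear Rademacher processes with an $\ell_1$ offset.
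\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) is normally run without a constraint on the parameter. Support vector machines, robust regression and least squares are all posed over the whole space, and the norm of a good solution is rarely known beforehand. Their losses are often non-smooth, or have gradients that grow with the parameter.

When the training data are sensitive, the standard protection is differential privacy (DP) \cite{DR}, usually obtained by adding Gaussian noise to the gradients. The noise has to be proportional to the largest possible gradient. On an unbounded domain this creates a feedback loop: noise moves the iterate outward, and a larger iterate calls for more noise.

We study this problem in stochastic convex optimization (SCO). A sample $S=(z_1,\dots,z_n)$ is drawn i.i.d.\ from a distribution $\cD$ on $\Z$, and the loss $\ell:\R^d\times\Z\to[0,\infty)$ is convex in its first argument. The population and empirical risks are
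\[
\cR(\bw)=\E_z[\ell(\bw,z)],\qquad \cR_S(\bw)=\frac1n\sum_{i=1}^n\ell(\bw,z_i).
\]
An algorithm $\A$ is judged by its excess risk $\cR(\A(S))-\cR(\bw^*)$, where $\bw^*$ minimizes $\cR$. We write
\[
\rho=\frac{\sqrt{d\log(1/\delta)}}{n\epsilon}.
\]

For Lipschitz losses on the unit ball, the optimal private rate is $n^{-1/2}+\rho$ \cite{BFTT,BFGT}. Wang, Lei, Ying and Zhang \cite{WLYZ} went beyond this setting. They allowed the domain to be $\R^d$ and assumed that the loss is nonnegative, bounded at the origin and $\alpha$-H\"older smooth. This covers the $q$-norm hinge and regression losses with $q=1+\alpha$. Using output perturbation they obtained a bound that decays like $n^{-1/(3+\alpha)}$, and they left the analysis of gradient perturbation on $\R^d$ open. Later work treated special cases. For Lipschitz losses with $\cR(\bw^*)=0$, the paper \cite{WLYZhou} obtained the rate $n^{-(1+\alpha)/2}+\rho$. For smooth nonnegative generalized linear models (GLMs), the paper \cite{ABGMU} obtained $\|\bw^*\|/\sqrt n+\|\bw^*\|^2\rho$ and a dimension-free bound, with lower bounds that do not match in $\|\bw^*\|$. Clipped SGD with example-dependent Lipschitz constants was studied in \cite{Das}.

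On an unbounded domain the dependence on $\|\bw^*\|$ is the heart of the problem. Suppose that $\|\bw^*\|\le D$ and $\cR(\bw^*)\le\nu$. Even without privacy there are two competing bounds. Up to logarithms and lower-order terms, the self-bounding property of the loss gives the dimension-free rate $D\nu^{\alpha/(1+\alpha)}/\sqrt n$ \cite{SST,LY}, and a covering argument with Bernstein's inequality gives the parametric rate $\sqrt{\nu D^{1+\alpha}d/n}$.

Our main contribution is the minimax rate in the model of \cite{WLYZ}, with universal constants, as a function of $n,d,D,\nu,\alpha,\epsilon$ and $\delta$. Its statistical part is not the better of the two classical bounds: the factor $d$ in the parametric rate must be replaced by $d^{(1-\alpha)/2}$. For example, if $\alpha=0$, $\nu=1$ and $d=D$, both classical bounds are of order $D/\sqrt n$, while the correct order is $D^{3/4}/\sqrt n$. The privacy part is $D^{1+\alpha}\rho$ when $d\ge\log(1/\delta)$, and it is unavoidable even if $\nu=0$. In this range we show that unprojected noisy SGD attains the minimax rate, which resolves the question of \cite{WLYZ}. We also find that the H\"older exponent governs the price of privacy. At a fixed accuracy, and with $d\le D^2$, privacy multiplies the sample complexity by $d^{\alpha/2}$, apart from factors that depend on $\epsilon$ and $\delta$. Table~\ref{tab} compares these results with earlier ones.

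The key idea is that nonnegativity controls the linearization of the loss in $L_1$. If $g(z)$ is a subgradient at $\bw^*$, then $\ip{g(z)}{\bw-\bw^*}\le\ell(\bw,z)$, so this linear function has a small $L_1$ norm whenever $\bw$ has small risk. We prove that a linear Rademacher process on the Euclidean ball, offset by a multiple of its $\ell_1$ norm, has size $O(\sqrt d)$ for every $n$. What remains of the loss is a nonnegative Bregman divergence, as in \cite{CLY}, and privacy controls that part.

\begin{table}[h]
\centering\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Reference}&\textbf{Setting}&\textbf{Excess risk}&\textbf{Domain}\\ \hline
\cite{BFTT,BFGT}&Lipschitz constant $O(D^\alpha)$&$O\big(D^{1+\alpha}(n^{-1/2}+\rho)\big)$&ball of radius $D$\\ \hline
\cite{WLYZ}&output perturbation&$\tilde O\big(D^2(n^{-\frac1{3+\alpha}}+n^{\frac{1+\alpha}{3+\alpha}}\rho)\big)$&$\R^d$\\ \hline
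\cite{ABGMU}&GLMs, $\alpha=1$&$\tilde O\big(Dn^{-1/2}+D^2\min\{\rho,(n\epsilon)^{-2/3}\}\big)$&$\R^d$\\ \hline
This paper&gradient perturbation&$\Theta\big(\sqrt{\nu D^{1+\alpha}k^{(1-\alpha)/2}/n}+D^{1+\alpha}\rho\big)$&$\R^d$\\ \hline
\end{tabular}
\caption{Private excess risk bounds for $\alpha$-H\"older smooth losses with $\|\bw^*\|\le D$ and $\cR(\bw^*)\le\nu$. Here $k=\min\{d,D^2\nu^{-2/(1+\alpha)}\}$ and $d\ge\log(1/\delta)$. All bounds are capped at $1$.}\label{tab}
\end{table}

\noindent\textbf{Organization of the Paper.} Section~\ref{sec:main} describes the model and states the results, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conc} concludes. The Appendix analyzes the non-private learner that we use for comparison.

\section{Problem Formulation and Main Results}\label{sec:main}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\cB(r)$ for the centered ball of radius $r$. The letters $c$ and $C$ denote positive universal constants, which may change from line to line and do not depend on $\alpha$. We use the convention $0^0=1$. Throughout, $n\ge2$, $0<\epsilon\le1$ and $0\le\delta\le n^{-2}$.

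\begin{definition}
Let $\alpha\in[0,1]$. A loss is \emph{admissible} if, for every $z$, the function $\ell(\cdot,z)$ is convex and nonnegative on $\R^d$, $\ell(0,z)\le1$, and all its subgradients satisfy
\[
\|\partial\ell(\bw,z)-\partial\ell(\bw',z)\|\le\|\bw-\bw'\|^\alpha .
\]
\end{definition}

This is the model of \cite{WLYZ} in normalized units. If the H\"older constant is $L$ and $\ell(0,z)\le M_0$, divide the loss by $M_0$ and measure $\bw$ in units of $(M_0/L)^{1/(1+\alpha)}$. The following facts are standard \cite{LY}.

\begin{lemma}\label{lem:basic}
Let $\ell$ be admissible and let $g$ be a subgradient of $\ell(\cdot,z)$ at $\bw$. Then
\begin{enumerate}[label=(\alph*),nosep]
\item $0\le\ell(\bw+\bv,z)-\ell(\bw,z)-\ip g\bv\le\|\bv\|^{1+\alpha}$ for all $\bv$;
\item $\|g\|\le2\,\ell(\bw,z)^{\alpha/(1+\alpha)}$;
\item $\|g\|\le G(\bw):=2+\|\bw\|^\alpha$ and $\ell(\bw,z)\le4\max\{1,\|\bw\|\}^{1+\alpha}$.
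\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from the subgradient inequalities at $\bw$ and $\bw+\bv$. Taking $\bv=-tg/\|g\|$ in (a) and using $\ell\ge0$ gives $\|g\|\le\ell(\bw,z)/t+t^\alpha$ for all $t>0$. Letting $t\to\ell(\bw,z)^{1/(1+\alpha)}$ gives (b). Part (c) follows from (a) and (b) at the origin and from H\"older smoothness.
\end{proof}

\begin{definition}
An algorithm $\A$ is $(\epsilon,\delta)$-DP if $\PP(\A(S)\in E)\le e^\epsilon\PP(\A(S')\in E)+\delta$ for all events $E$ and all $S,S'$ that differ in one entry. It satisfies $(\lambda,\varrho)$-R\'enyi DP (RDP) if the R\'enyi divergence of order $\lambda$ between $\A(S)$ and $\A(S')$ is at most $\varrho$ for all such pairs.
\end{definition}

We use post-processing, basic composition, the Laplace mechanism and group privacy as in \cite{DR}. For datasets that differ in $K$ entries, group privacy gives the parameters $(K\epsilon,Ke^{K\epsilon}\delta)$. RDP guarantees of a fixed order add under adaptive composition, and $(\lambda,\varrho)$-RDP implies $(\varrho+\frac{\log(1/\delta')}{\lambda-1},\delta')$-DP for every $\delta'\in(0,1)$ \cite{Mironov}. We need two further published results.

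\begin{lemma}[Subsampled Gaussian mechanism \cite{Mironov,BDRS}]\label{lem:gauss}
Let $h:\Z\to\cB(1)$, let $I$ be a uniformly random subset of $[n]$ of size $b$, and release $b^{-1}\sum_{i\in I}h(z_i)+\mathcal N(0,\sigma^2\mathbf I_d)$. If $b=n$, this is $(\lambda,2\lambda/(n\sigma)^2)$-RDP for all $\lambda>1$. If $b\le n/10$ and $b^2\sigma^2\ge20$, it is $(\lambda,26\lambda/(n\sigma)^2)$-RDP for $1<\lambda\le b^2\sigma^2/4$.
\end{lemma}

\begin{lemma}[Exponential mechanism \cite{BST}]\label{lem:exp}
For convex losses that are $G$-Lipschitz on $\cB(D)$, there is an $(\epsilon,0)$-DP algorithm with values in $\cB(D)$ such that $\E\,\cR_S(\A(S))-\min_{\cB(D)}\cR_S\le CGDd/(n\epsilon)$ for every $S$.
\end{lemma}

\subsection{Main Results}

We first state the minimax rate and the generalization bound behind it. We then give the algorithm with its privacy and utility guarantees, and finally the lower bounds.

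\subsubsection{The Minimax Rate}

For $r>0$ and $\nu\ge0$, define
\[
\Gamma(r)=\frac{r^{1+\alpha}d^{\frac{1-\alpha}2}}{n},\qquad
\Psi(r,\nu)=\min\Big\{\sqrt{\nu\,\Gamma(r)},\ \frac{r\,\nu^{\frac\alpha{1+\alpha}}}{\sqrt n}\Big\},\qquad
\rho_0=\min\Big\{\frac d{n\epsilon},\ \rho\Big\}.
\]
The quantity $\Psi(D,\nu)$ is the first term of the rate in the abstract. It is nondecreasing in both arguments, and for $t\ge1$,
\begin{equation}\label{eq:scale}
\Psi(tr,\nu)\le t\,\Psi(r,\nu),\qquad\Gamma(tr)\le t^2\,\Gamma(r),\qquad\Gamma(r)\le r^{1+\alpha}\rho_0 .
\end{equation}
Given a loss $\ell$, let $\mathcal P(D,\nu)$ be the set of distributions for which $\cR$ has a minimizer $\bw^*$ over $\R^d$ with $\|\bw^*\|\le D$ and $\cR(\bw^*)\le\nu$. Since $\cR(0)\le1$, the choice $\nu=1$ imposes no restriction on the risk. The minimax excess risk is
\[
\mathfrak M=\sup_{\ell\text{ admissible}}\ \inf_{\A\ (\epsilon,\delta)\text{-DP}}\ \sup_{\cD\in\mathcal P(D,\nu)}\ \E\big[\cR(\A(S))-\cR(\bw^*)\big],
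\]
where $\A$ may output any point of $\R^d$.

\begin{theorem}[Minimax rate]\label{thm:main}
There are universal constants $c,C,n_0$ such that, for all $\alpha\in[0,1]$, $d\ge2$, $n\ge n_0$, $D\ge1$, $\nu\in[0,1]$, $\epsilon\in(0,1]$ and $\delta\in[0,n^{-2}]$,
\[
c\min\big\{1,\ \Psi(D,\nu)+D^{1+\alpha}\rho_0\big\}\ \le\ \mathfrak M\ \le\ C\min\big\{1,\ \Psi(D,\nu)+D^{1+\alpha}\rho_0\big\}.
\]
\end{theorem}

\begin{remark}
For $\beta$-smooth losses, the leading term of the optimistic rate of \cite{SST} is $\sqrt{\nu\beta D^2/n}$. Our term $\sqrt{\nu\Gamma(D)}$ has this form with $\beta=(\sqrt d/D)^{1-\alpha}$. This is the smoothness that the loss would have after convolution with Gaussian noise of total norm $D$. Such heavy smoothing would change the problem completely, yet its statistical benefit is available without its bias. At $\nu=0$ the theorem shows that the term $n^{-(1+\alpha)/2}$ of \cite{WLYZhou} is not needed.
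\end{remark}

\subsubsection{Generalization Bound for Non-Smooth Losses}

The exponent of $d$ in Theorem~\ref{thm:main} comes from the next lemma. Offset Rademacher processes with a quadratic offset were studied in \cite{LRS}, and for linear classes they have size of order $d$. With an $\ell_1$ offset on the Euclidean ball the size is of order $\sqrt d$.

\begin{lemma}[$\ell_1$-offset inequality]\label{lem:offset}
Let $a_1,\dots,a_n\in\R^d$ have norm at most $\tau$, let $\theta>0$, and let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs. Then
\[
\bigg(\E\Big[\sup_{\|\bv\|\le1}\sum_{i=1}^n\big(\varsigma_i\ip{a_i}\bv-\theta|\ip{a_i}\bv|\big)\Big]^2\bigg)^{1/2}\le\frac{250\,\tau\sqrt d}{\theta}.
\]
\end{lemma}

We combine it with the Bregman decomposition that Carmon, Livni and Yehudayoff \cite{CLY} used for empirical risk minimizers, and with the standard fact that privacy changes expectations of nonnegative quantities by a bounded factor.

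\begin{proposition}\label{prop:gen}
Let $\ell$ be admissible, let $\bw^*$ minimize $\cR$ over a closed convex set $\W\subseteq\R^d$, and put $\cR^*=\cR(\bw^*)$. Let $\A$ be $(1,\delta)$-DP with values in $\W$. Suppose that $\bw=\A(S)$ satisfies $\E\|\bw-\bw^*\|^2\le r^2$ and $\E\|\bw-\bw^*\|^{2+2\alpha}\le H^2$. Then
\[
\E\,\cR(\bw)-\cR^*\le6\,\E\big[\cR_S(\bw)-\cR_S(\bw^*)\big]+C\big(\Psi(r,\cR^*)+\Gamma(r)+\sqrt\delta\,H\big).
\]
\end{proposition}

\begin{remark}
Applying privacy directly to the nonnegative loss gives an error of order $\epsilon\nu+D^{1+\alpha}\rho$. After tuning $\epsilon$, the statistical term becomes $(\nu D^{1+\alpha}\sqrt{d\log(1/\delta)}/n)^{1/2}$. Arguments of this kind appear in \cite{BST} and, for small-loss regret, in \cite{AJLMT}. They give the right polynomial order at $\alpha=0$, but they exceed $\sqrt{\nu\Gamma(D)}$ by the factor $d^{\alpha/4}\log^{1/4}(1/\delta)$.
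\end{remark}

\subsubsection{Differentially Private SGD with Gradient Perturbation}

Algorithm~\ref{alg} scales its noise by $G(\bw_t)=2+\|\bw_t\|^\alpha$. With $\W=\R^d$ it is a mini-batch form of the method whose analysis was left open in \cite[Remark 5]{WLYZ}. In this subsection $\delta>0$.

\begin{algorithm}[h]
\caption{Noisy SGD with iterate-dependent noise}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Inputs:} data $S$, privacy parameters $\epsilon,\delta$, scale $D\ge1$, accuracy $a\in[D^{1+\alpha}\rho,\,1]$, domain $\W\in\{\R^d,\cB(D)\}$
\STATE \textbf{Set:} $T=\lceil(D^{1+\alpha}/a)^2\rceil$, $\ \eta=D^{1-\alpha}/\sqrt T$, $\ \sigma^2=260\,T\log(1/\delta)/(n\epsilon)^2$, $\ \bw_1=0$
\STATE Choose a batch size $b$ with $b=n$ or $n\sqrt{\epsilon/T}\le b\le n/10$
\FOR{$t=1$ to $T$}
\STATE Draw a uniformly random $I_t\subseteq[n]$ of size $b$, and $\xi_t\sim\mathcal N(0,\mathbf I_d)$
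\STATE $\hat g_t=\frac1b\sum_{i\in I_t}\partial\ell(\bw_t,z_i)+\sigma G(\bw_t)\xi_t$
\STATE $\bw_{t+1}=\mathrm{Proj}_\W(\bw_t-\eta\hat g_t)$
\ENDFOR
\STATE \textbf{return:} $\bw_{\rm priv}=\frac1T\sum_{t=1}^T\bw_t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Privacy guarantee]\label{thm:priv}
For every admissible loss, the whole sequence of iterates of Algorithm~\ref{alg} is $(\epsilon,\delta^2)$-DP, and hence $(\epsilon,\delta)$-DP.
\end{theorem}

\begin{theorem}[Utility guarantee]\label{thm:util}
Let $\ell$ be admissible, let $\bw^*$ minimize $\cR$ over $\W$, and put $\cR^*=\cR(\bw^*)$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $\W=\R^d$ and $a\ge\Psi(D,\cR^*)$, then $\E\,\cR(\bw_{\rm priv})-\cR^*\le C\max\{1,\|\bw^*\|^2/D^2\}\,a$.
\item If $\W=\cB(D)$, then $\E\,\cR(\bw_{\rm priv})-\cR^*\le C\big(a+\Psi(D,\cR^*)\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) does not require $\|\bw^*\|\le D$. If $n^{-1/2}+\rho\le1$, the choice $D=1$ and $a=n^{-1/2}+\rho$ uses no information about the distribution and gives the bound $C\max\{1,\|\bw^*\|^2\}(n^{-1/2}+\rho)$. Thus the rate stated in \cite{WLYZ} for bounded domains also holds on $\R^d$.
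\end{remark}

The optimal dependence on the norm can also be obtained, up to logarithms, without knowing the norm. We use private validation, as was done for GLMs in \cite{ABGMU}. No minimizer needs to exist.

\begin{theorem}[Unknown norm and risk]\label{thm:adapt}
For every admissible loss there is an $(\epsilon,\delta)$-DP algorithm that uses $2n$ examples and has the following property. Fix any distribution and any $\bu\in\R^d$, and put $D=\max\{1,\|\bu\|\}$ and $l=\log_2(4D)$. With probability at least $0.9$, the output $\hat\bw$ satisfies
\[
\cR(\hat\bw)\le\cR(\bu)+C\Big(\sqrt{\log l}\ \Psi(D,\cR(\bu))+l^2D^{1+\alpha}\rho\Big).
\]
\end{theorem}

\subsubsection{Lower Bounds and the Price of Privacy}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $D\ge1$ and $\nu\in(0,1]$.
\begin{enumerate}[label=(\alph*),nosep]
\item There is an admissible loss for which every algorithm, private or not, has expected excess risk at least $c\min\{\nu,\Psi(D,\nu)\}$ on some distribution in $\mathcal P(D,\nu)$. If $\alpha=0$ and $\nu=1$, one can take the hinge loss $(1-y\ip\bw x)_+$ with $\|x\|\le1$.
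\item If $d\ge2$ and $n\ge n_0$, there is an admissible loss for which every $(\epsilon,\delta)$-DP algorithm has expected excess risk at least $c\min\{1,D^{1+\alpha}\rho_0\}$ on some distribution in $\mathcal P(D,0)$.
\end{enumerate}
\end{theorem}

Both constructions balance frequent examples with small gradients against rare examples with large gradients. This device was used in \cite{HKL} for a lower bound of order $\sqrt{D/n}$ for planar logistic regression, and in \cite{Shamir} for least squares. Part (b) also uses the fingerprinting identity of \cite{BSU} and the group privacy argument of \cite{SU}. Hardness of private optimization at zero risk was studied earlier in \cite{ACCD}. The loss in (b) is not a GLM.

To measure the price of privacy we also need a non-private upper bound for samples too small for private learning.

\begin{theorem}[Non-private upper bound]\label{thm:np}
Let $\alpha\in(0,1]$ and let $\ell$ be admissible. There is a non-private algorithm whose expected excess risk on $\mathcal P(D,\nu)$ is at most $C\alpha^{-1/2}\big(\sqrt{\nu\Gamma(D)}+\Gamma(D)\big)$.
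\end{theorem}

\begin{remark}
Let $\nu=1$ and $\log(1/\delta)\le d\le D^2$, and let $a$ be below a small universal constant. For fixed $\alpha>0$, the sample size needed for excess risk $a$ is of order
\[
\frac{D^{1+\alpha}d^{\frac{1-\alpha}2}}{a^2}\quad\text{without privacy},\qquad
\frac{D^{1+\alpha}d^{\frac{1-\alpha}2}}{a^2}+\frac{D^{1+\alpha}\sqrt{d\log(1/\delta)}}{a\epsilon}\quad\text{with privacy},
\]
within the parameter range of Theorem~\ref{thm:main}. At fixed accuracy the ratio is $d^{\alpha/2}\sqrt{\log(1/\delta)}/\epsilon$. At $\alpha=0$ privacy costs no power of $d$. In particular, for the hinge loss the minimax risk is of order $D^{1/2}d^{1/4}/\sqrt n$, with or without privacy, once $n\ge D\sqrt d\log(1/\delta)/\epsilon^2$.
\end{remark}

\section{Proofs of Main Results}\label{sec:proofs}

Besides the inequalities of Hoeffding, Bernstein and Chernoff, we use Gaussian concentration \cite{Wain}. If $\gamma$ is a standard Gaussian vector and $F$ is $s$-Lipschitz, then $\PP(|F(\gamma)-\E F(\gamma)|>t)\le2e^{-t^2/(2s^2)}$. Integrating gives
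\begin{equation}\label{eq:six}
\E|F(\gamma)-\E F(\gamma)|^6\le96\,s^6 .
\end{equation}

\subsection{Proofs on the Generalization Bound}

The proof of Lemma~\ref{lem:offset} rewrites a Gaussian combination of the $a_i$ as a combination with small coefficients plus a short remainder. It does so by repeated truncation, in the spirit of the algorithm for Kashin representations in \cite{LV}. We assume no uncertainty principle for the $a_i$. Instead we discard a growing part of the spectrum at each stage.

\begin{proof}[Proof of Lemma~\ref{lem:offset}]
By homogeneity, let $\tau=1$. Let $A$ be the $d\times n$ matrix with columns $a_i$, and for $y\in\R^n$ put
\[
F_\theta(y)=\sup_{\|\bv\|\le1}\Big(\ip{Ay}\bv-\theta\sum_i|\ip{a_i}\bv|\Big).
\]
This function is convex and nonnegative, and
\begin{equation}\label{eq:dual}
F_\theta(y)\le\|Ay-Ax\|\qquad\text{whenever }\|x\|_\infty\le\theta .
\end{equation}
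We first bound $F_\theta(\gamma)$ for a standard Gaussian vector $\gamma\in\R^n$. Let $Q_t$ be the orthogonal projection onto the span of the eigenvectors of $A^\top A$ with eigenvalue larger than $t$. Since $tQ_t\preceq A^\top A$ and $(A^\top A)_{ii}\le1$, we have
\begin{equation}\label{eq:spec}
\|A(\mathbf I-Q_t)\|_{\rm op}\le\sqrt t,\qquad\|Q_te_i\|^2\le\frac1t,\qquad\sum_i\|Q_te_i\|^2\le d .
\end{equation}
Put $y_0=Q_0\gamma$, so that $Ay_0=A\gamma$ and $\E\|y_0\|^2\le d$. For $j\ge1$, let $\theta_j=2^{-j}\theta$ and $t_j=64^j/\theta^2$, and define
\[
u_j=Q_{t_j}y_{j-1},\qquad x_j=\text{the coordinatewise truncation of $u_j$ to }[-\theta_j,\theta_j],\qquad y_j=u_j-x_j .
\]
Then $y_{j-1}=(\mathbf I-Q_{t_j})y_{j-1}+x_j+y_j$, and $y_j=0$ as soon as $t_j\ge\|A\|_{\rm op}^2$. The vector $x=\sum_jx_j$ satisfies $\|x\|_\infty\le\theta$. By \eqref{eq:dual} and \eqref{eq:spec},
\begin{equation}\label{eq:sum}
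F_\theta(\gamma)\le\sum_{j\ge1}\sqrt{t_j}\,\|y_{j-1}\| .
\end{equation}

Orthogonal projections and the soft-thresholding map $u_j\mapsto y_j$ are odd and $1$-Lipschitz. Hence every $y_j$ is an odd $1$-Lipschitz function of $\gamma$. The coordinate $(u_j)_i=\ip{Q_{t_j}e_i}{y_{j-1}}$ therefore has mean zero and is $\|Q_{t_j}e_i\|$-Lipschitz in $\gamma$. Moreover $(y_j)_i^2\le(u_j)_i^6/\theta_j^4$. By \eqref{eq:six} and \eqref{eq:spec},
\[
\E\|y_j\|^2\le\frac{96}{\theta_j^4}\sum_i\|Q_{t_j}e_i\|^6\le\frac{96\,d}{\theta_j^4t_j^2}=\frac{96\,d}{256^j}.
\]
The last bound also holds for $j=0$. Minkowski's inequality in \eqref{eq:sum} gives
\[
\big(\E F_\theta(\gamma)^2\big)^{1/2}\le\sum_{j\ge1}\frac{8^j}\theta\cdot\frac{\sqrt{96d}}{16^{j-1}}=\frac{16\sqrt{96d}}\theta .
\]
Finally, let $\varsigma_i=\operatorname{sign}\gamma_i$ and $c_0=\sqrt{\pi/2}$, so that $\varsigma=\E[c_0\gamma\mid\varsigma]$. Jensen's inequality gives $F_\theta(\varsigma)\le c_0\,\E[F_{\theta/c_0}(\gamma)\mid\varsigma]$. Since $c_0^2\cdot16\sqrt{96}<250$, the lemma follows.
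\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
Write $P$ and $P_n$ for averages over $z\sim\cD$ and over $S$, and put $\bv=\bw-\bw^*$. The subdifferential of an expectation is the expectation of the subdifferentials \cite{Bert}. So we may choose subgradients $g(z)$ of $\ell(\cdot,z)$ at $\bw^*$ such that $\ip{Pg}{\bu-\bw^*}\ge0$ for all $\bu\in\W$. Define
\[
B(\bw,z)=\ell(\bw,z)-\ell(\bw^*,z)-\ip{g(z)}\bv\in[0,\|\bv\|^{1+\alpha}],\qquad Z=\ip{(P-P_n)g}\bv,
\]
and
\[
\mathcal E=\E\,\cR(\bw)-\cR^*,\qquad\hat{\mathcal E}=\E[\cR_S(\bw)-\cR_S(\bw^*)],\qquad\beta=\E\big[P_nB(\bw,\cdot)+\ip{Pg}\bv\big]\ge0 .
\]
Then $\mathcal E=\E[PB(\bw,\cdot)+\ip{Pg}\bv]$ and $\beta=\hat{\mathcal E}+\E Z$.

\emph{Step 1: the Bregman part.} Let $z'$ be a fresh example, and let $S^{(i)}$ be $S$ with $z_i$ replaced by $z'$. The pairs $(\A(S),z')$ and $(\A(S^{(i)}),z_i)$ have the same law. Privacy and Markov's inequality give, for $t>0$,
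\[
\PP(B(\bw,z')>t)\le e\,\PP(B(\bw,z_i)>t)+\min\{\delta,H^2/t^2\}.
\]
Integrate over $t$, average over $i$, and use $\ip{Pg}\bv\ge0$. With $\Delta=2\sqrt\delta H$ we obtain
\begin{equation}\label{eq:breg}
\mathcal E\le3\beta+\Delta .
\end{equation}

\emph{Step 2: the linear part.} Put $s=r/\sqrt d$ and $\Gamma=\Gamma(r)$. Split $g=g_1+g_2$, where $g_1(z)=g(z)$ if $\ell(\bw^*,z)\le s^{1+\alpha}$ and $g_1(z)=0$ otherwise. By Lemma~\ref{lem:basic}(b),
\[
\|g_1(z)\|\le2s^\alpha,\qquad\|g_2(z)\|^2\le4s^{\alpha-1}\ell(\bw^*,z).
\]
For $\theta>0$, let
\[
\Xi_1=\sup_{\|\bu\|\le1}\Big((P-P_n)\ip{g_1}\bu-\theta(P+P_n)|\ip{g_1}\bu|\Big),\qquad\Xi_2=\|(P-P_n)g_2\| .
\]
By homogeneity,
\begin{equation}\label{eq:Z}
Z\le\theta(P+P_n)|\ip g\bv|+(\Xi_1+\Xi_2)\|\bv\| .
\end{equation}
Take an independent sample $(z_i')$ and put $a_i=g_1(z_i')-g_1(z_i)$. Jensen's inequality and the triangle inequality give
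\[
\Xi_1\le\E\Big[\sup_{\|\bu\|\le1}\frac1n\sum_i\big(\ip{a_i}\bu-\theta|\ip{a_i}\bu|\big)\ \Big|\ S\Big].
\]
The $a_i$ are independent and symmetric, so we may multiply them by independent signs. Lemma~\ref{lem:offset} with $\tau=4s^\alpha$ yields $(\E\,\Xi_1^2)^{1/2}\le1000s^\alpha\sqrt d/(\theta n)$. Also $\E\,\Xi_2^2\le4s^{\alpha-1}\cR^*/n$. By the Cauchy--Schwarz inequality and the choice of $s$,
\begin{equation}\label{eq:Xi}
\E\big[(\Xi_1+\Xi_2)\|\bv\|\big]\le1000\,\Gamma/\theta+2\sqrt{\cR^*\Gamma}.
\end{equation}

\emph{Step 3: the offset.} Convexity and nonnegativity give $\ip{g(z)}\bv\le\ell(\bw,z)$. Using $|t|=2t_+-t$ and $\ip{Pg}\bv\ge0$, we get
\[
P|\ip g\bv|\le2\cR(\bw),\qquad P_n|\ip g\bv|\le2\cR_S(\bw)+Z .
\]
Suppose that $\E Z\ge0$. Since $\E\,\cR_S(\bw)=\cR^*+\beta-\E Z$, inequality \eqref{eq:breg} gives
\[
\E(P+P_n)|\ip g\bv|\le4\cR^*+2\mathcal E+2\beta\le4\cR^*+8\beta+2\Delta .
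\]
Insert this and \eqref{eq:Xi} into \eqref{eq:Z}, and take $\theta=\min\{1/16,\sqrt{\Gamma/\cR^*}\}$. The result is
\[
\E Z\le\beta/2+C\big(\sqrt{\cR^*\Gamma}+\Gamma+\Delta\big),
\]
which is also true when $\E Z<0$. On the other hand, Lemma~\ref{lem:basic}(b) and Jensen's inequality give
\[
\E Z\le r\sqrt{P\|g\|^2/n}\le2r(\cR^*)^{\alpha/(1+\alpha)}/\sqrt n .
\]
Together these show that $\E Z\le\beta/2+C(\Psi(r,\cR^*)+\Gamma+\Delta)$. Hence $\beta\le2\hat{\mathcal E}+C(\Psi(r,\cR^*)+\Gamma+\Delta)$, and \eqref{eq:breg} completes the proof.
\end{proof}

\subsection{Proofs on Differentially Private SGD with Gradient Perturbation}

\begin{proof}[Proof of Theorem~\ref{thm:priv}]
Given the earlier iterates, $\bw_{t+1}$ is a function of $\hat g_t/G(\bw_t)$. This is the mechanism of Lemma~\ref{lem:gauss} with $h(z)=\partial\ell(\bw_t,z)/G(\bw_t)$, and $\|h\|\le1$ whatever the value of $\bw_t$. Put $\Lambda=\log(1/\delta)\ge1$ and $\lambda=1+4\Lambda/\epsilon\le5\Lambda/\epsilon$. If $b<n$, then $b^2\sigma^2\ge260\Lambda/\epsilon$, so the conditions of that lemma hold. In both cases, adaptive composition gives RDP of order $\lambda$ with parameter $26\lambda T/(n\sigma)^2\le\epsilon/2$. Since $\log(1/\delta^2)/(\lambda-1)=\epsilon/2$, the iterates are $(\epsilon,\delta^2)$-DP.
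\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:util}]
We have $D^{1+\alpha}/a\le\sqrt T\le\sqrt2D^{1+\alpha}/a\le\sqrt2/\rho$. Also $\rho\ge1/n$ and $G(\bw)\le3\max\{D,\|\bw\|\}^\alpha$. Therefore
\begin{equation}\label{eq:par}
\sigma^2d\le520,\qquad\frac{D^2}a\le\eta T\le\frac{2D^2}a\le2nD^2,\qquad\eta^2G(\bw)^2\le\frac9T\big(D^2+\|\bw\|^2\big).
\end{equation}
Write $\E_t$ for expectation given $S$ and $\bw_1,\dots,\bw_t$. By \eqref{eq:par}, $\E_t\|\hat g_t\|^4\le CG(\bw_t)^4$. The vector $\E_t\hat g_t$ is a subgradient of $\cR_S$ at $\bw_t$. With $\hat{\mathcal E}_t=\E[\cR_S(\bw_t)-\cR_S(\bw^*)]$, expanding the square gives
\begin{equation}\label{eq:step}
\E\|\bw_{t+1}-\bw^*\|^2\le\E\|\bw_t-\bw^*\|^2-2\eta\hat{\mathcal E}_t+\frac CT\,\E\big(D^2+\|\bw_t\|^2\big).
\end{equation}

(a) We control the feedback between the noise and the norm in two stages. A crude fourth-moment bound handles the term $\sqrt\delta H$ in Proposition~\ref{prop:gen}. That proposition then gives a sharp second-moment bound.

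\emph{Stage 1.} Let $V_t=D^2+\eta T+\|\bw_t\|^2$. As in \cite{WLYZ}, we use $-\ip{\partial\ell(\bw,z)}\bw\le\ell(0,z)-\ell(\bw,z)\le1$. It gives
\[
0\le V_{t+1}\le V_t+M_t+U_t,\qquad M_t=-2\eta\sigma G(\bw_t)\ip{\xi_t}{\bw_t},\qquad U_t=2\eta+\eta^2\|\hat g_t\|^2 .
\]
Here $\E_tM_t=0$. By \eqref{eq:par} and $\eta\le V_t/T$, we have $\E_tM_t^2\le CV_t^2/T$ and $\E_tU_t^2\le CV_t^2/T^2$. Hence
\[
\E_tV_{t+1}^2\le V_t^2+2V_t\E_tU_t+2\E_tM_t^2+2\E_tU_t^2\le(1+C/T)V_t^2 .
\]
It follows that $\E\|\bw_t\|^4\le CV_1^2\le Cn^2D^4$ for $t\le T$. With $D_*=\max\{D,\|\bw^*\|\}$, this implies
\[
\big(\E\|\bw_t-\bw^*\|^{2+2\alpha}\big)^{1/2}\le H:=CnD_*^{1+\alpha}.
\]

\emph{Stage 2.} Put $r_t^2=D_*^2+\E\|\bw_t-\bw^*\|^2$ and $\mathcal E_t=\E\,\cR(\bw_t)-\cR^*\ge0$. Each $\bw_t$ is $(1,\delta^2)$-DP, and $\delta H\le CD_*^{1+\alpha}/n\le C\Gamma(r_t)$. Proposition~\ref{prop:gen}, together with \eqref{eq:scale} and the assumptions on $a$, gives
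\[
\mathcal E_t\le6\hat{\mathcal E}_t+C\big(\Psi(r_t,\cR^*)+\Gamma(r_t)\big)\le6\hat{\mathcal E}_t+Ca\,r_t^2/D^2 .
\]
Substitute this lower bound on $\hat{\mathcal E}_t$ into \eqref{eq:step}. Using $\eta a/D^2\le2/T$ and $\E(D^2+\|\bw_t\|^2)\le3r_t^2$, we find
\[
r_{t+1}^2\le(1+C/T)\,r_t^2-\eta\mathcal E_t/3 .
\]
Dropping the last term shows that $r_t^2\le CD_*^2$ for $t\le T$. Summing over $t$ then gives $\eta\sum_t\mathcal E_t\le CD_*^2$. By convexity of $\cR$, the expected excess risk of $\bw_{\rm priv}$ is at most $CD_*^2/(\eta T)\le CaD_*^2/D^2$.

(b) Now $\|\bw_t\|\le D$ and $\|\bw^*\|\le D$. Summing \eqref{eq:step} gives $\E[\cR_S(\bw_{\rm priv})-\cR_S(\bw^*)]\le CD^2/(\eta T)\le Ca$. Apply Proposition~\ref{prop:gen} with $r=2D$ and $H=(2D)^{1+\alpha}$, and use \eqref{eq:scale}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Split the data into samples $S$ and $S'$ of size $n$. For $1\le j\le\lceil\log_2n\rceil+1$, set
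\[
D_j=2^{j-1},\qquad(\epsilon_j,\delta_j)=\frac{(\epsilon,\delta)}{2j^2},\qquad\iota_j=\log(200j^2),\qquad h_j=\frac{4D_j^{1+\alpha}\iota_j}n .
\]
Let $\rho_j\le Cj^2\rho$ be the value of $\rho$ at $(\epsilon_j,\delta_j)$. Run Algorithm~\ref{alg} on $S$ with these privacy parameters, $\W=\cB(D_j)$ and $a=D_j^{1+\alpha}\rho_j$, and call the output $\bu_j$. If $a>1$, put $\bu_j=0$ instead. Let $\tilde R_j$ be $\cR_{S'}(\bu_j)$ plus Laplace noise of scale $4D_j^{1+\alpha}/(n\epsilon_j)$. Let $U_j$ be the largest $t\ge0$ such that
\[
t\le\tilde R_j+\sqrt{2th_j}+2h_j/\epsilon_j,
\]
or $\infty$ if there is none. Add the candidate $\bu_0=0$ with $U_0=1$, and output a candidate with the smallest $U_j$.

An entry of $S$ affects the output only through the $\bu_j$. An entry of $S'$ affects it only through the $\tilde R_j$. Theorem~\ref{thm:priv}, Lemma~\ref{lem:basic}(c) and basic composition therefore give $(\epsilon,\delta)$-DP.

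The variable $\ell(\bu_j,z)$ lies in $[0,4D_j^{1+\alpha}]$, so its variance is at most $4D_j^{1+\alpha}\cR(\bu_j)$. By Bernstein's inequality and the Laplace tail bound, with probability at least $1-3\sum_je^{-\iota_j}\ge0.95$,
\[
|\tilde R_j-\cR(\bu_j)|\le\sqrt{2\cR(\bu_j)h_j}+2h_j/\epsilon_j\qquad\text{for all }j\ge1 .
\]
On this event $\cR(\bu_j)\le U_j\le\cR(\bu_j)+2\sqrt{2U_jh_j}+4h_j/\epsilon_j$. Hence $\cR(\hat\bw)\le1$, and solving for $U_j$ gives
\begin{equation}\label{eq:sel}
\cR(\hat\bw)\le U_j\le\cR(\bu_j)+C\Big(\sqrt{\cR(\bu_j)h_j}+h_j/\epsilon_j\Big)\qquad\text{for all }j\ge1 .
\end{equation}
If $\cR(\bu)>1$ or $D>n$, the claim follows from $\cR(\hat\bw)\le1$. Otherwise choose $j\le l$ with $D\le D_j<2D$. By Theorem~\ref{thm:util}(b) and Markov's inequality, with probability at least $0.95$,
\[
\cR(\bu_j)\le\min_{\cB(D_j)}\cR+\Delta\le\cR(\bu)+\Delta,\qquad\Delta=C\big(\Psi(D,\cR(\bu))+l^2D^{1+\alpha}\rho\big).
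\]
This is trivial in the case $a>1$. Now \eqref{eq:sel} gives $\cR(\hat\bw)\le\cR(\bu)+C(\Delta+\sqrt{\cR(\bu)h_j}+h_j/\epsilon_j)$. For $\nu\le1\le D$ we have $\sqrt{\nu D^{1+\alpha}/n}\le\Psi(D,\nu)$, so $\sqrt{\cR(\bu)h_j}\le C\sqrt{\log l}\,\Psi(D,\cR(\bu))$. Finally, $\iota_j\le C\sqrt{\log(1/\delta)}$, so $h_j/\epsilon_j\le Cl^2D^{1+\alpha}\rho$.
\end{proof}

\subsection{Proofs on the Lower Bounds and the Minimax Rate}

Here we identify an example $z$ with the function $\ell(\cdot,z)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Put $k=\min\{d,D^2\nu^{-2/(1+\alpha)}\}\ge1$, $m=\lfloor k\rfloor$ and $s=D/(3\sqrt k)$. Then
\begin{equation}\label{eq:ks}
s^{1+\alpha}\ge\frac\nu9,\qquad\Psi(D,\nu)^2=\frac{\nu k(3s)^{1+\alpha}}n\le\frac{18\,\nu ms^{1+\alpha}}n .
\end{equation}
Let $\psi(t)=\int_0^t\min\{1,x_+\}\,dx$ and $h=\frac25\min\{1,s^{1+\alpha}\}\ge2\nu/45$. The examples are the zero function and
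\[
f_j^-(\bw)=h\,\psi(3-w_j/s),\qquad f_j^+(\bw)=s^{1+\alpha}\psi(w_j/s),\qquad j\in[m].
\]
They are admissible, because $|\psi'(t)-\psi'(t')|\le|t-t'|^\alpha$ and $\psi(3)=5/2$.

Let $u=\nu/(200m)$, $p=u/s^{1+\alpha}$ and $\theta=\min\{1/2,(32np)^{-1/2}\}$. For $\omega\in\{\pm1\}^m$, let $\cD_\omega$ give mass $u/h$ to each $f_j^-$ and mass $(1+\theta\omega_j)p$ to $f_j^+$. These masses add up to at most $1/2$, and the rest goes to the zero function. The risk is
\[
\cR(\bw)=u\sum_{j=1}^m\phi_{\omega_j}(w_j/s),\qquad\phi_\pm(t)=\psi(3-t)+(1\pm\theta)\psi(t).
\]
Each $\phi_\pm$ has a minimizer in $[0,3]$. So $\cR$ has a minimizer of norm at most $3s\sqrt m\le D$, and its risk is at most $\cR(0)\le\nu$. Thus $\cD_\omega\in\mathcal P(D,\nu)$.

The convex function $\phi_\pm$ has slope $\pm\theta$ on $[1,2]$. From an output $\bw$, guess $\omega_j=1$ if $w_j/s\le3/2$, and $\omega_j=-1$ otherwise. Each wrong guess contributes at least $u\theta/2$ to the excess risk. If $\omega$ and $\omega'$ differ in one coordinate, then
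\[
\chi^2(\cD_\omega\|\cD_{\omega'})\le\frac{(2\theta p)^2}{p/2}+\frac{(2\theta p)^2}{1/2}\le16\theta^2p\le\frac1{2n}.
\]
So the $n$-fold products have Kullback--Leibler divergence at most $1/2$, and total variation distance at most $1/2$ by Pinsker's inequality. For uniform $\omega$, each guess is therefore wrong with probability at least $1/4$. The average excess risk is at least $mu\theta/8=\nu\theta/1600$. By \eqref{eq:ks}, $\nu\theta\ge\frac12\min\{\nu,\Psi(D,\nu)\}$.

For the hinge loss, with $\alpha=0$ and $\nu=1$, take instead $s=D/\sqrt k\ge1$ and $p=u/s$. Give mass $u$ to $(x,y)=(e_j/s,1)$, mass $(1+\theta\omega_j)p$ to $(e_j,-1)$, and the remaining mass to $x=0$. The risk in coordinate $j$ has slope $\omega_j\theta u/s$ on $[-1,s]$ and is minimized at an endpoint of this interval. Guessing with the threshold $s/2$, each error again costs at least $u\theta/2$. The rest of the argument is unchanged.
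\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
The common example will force one coordinate of $\bw$ to be of order $D$. The rare examples vanish at the origin, but that coordinate magnifies them to size $D^{1+\alpha}$.

\emph{Step 1: the losses.} Let $q=d-1$ and $r=D/\sqrt2$, and write $\bw=(w_0,\bv)\in\R\times\R^q$. For $x\in\{\pm1\}^q$, define
\[
K_x=\big\{\bw:\|\bv-w_0x/\sqrt q\|\le0.9\,w_0\big\},\qquad f_x(\bw)=\tfrac14\operatorname{dist}(\bw,K_x)^{1+\alpha},\qquad f_0(\bw)=\tfrac14(1-w_0/r)_+^{1+\alpha}.
\]
Each $K_x$ is a closed convex cone, so these functions are convex and at most $1$ at the origin. The H\"older constant of $f_0$ is at most $(1+\alpha)/(4r^{1+\alpha})\le1$. For $\alpha=0$, the function $f_x$ is $\frac14$-Lipschitz. For $\alpha>0$ its gradient is $\frac{1+\alpha}4\|\bu\|^{\alpha-1}\bu$, where $\bu=\bw-\mathrm{Proj}_{K_x}\bw$ is $1$-Lipschitz in $\bw$. The map $\bu\mapsto\|\bu\|^{\alpha-1}\bu$ is $\alpha$-H\"older with constant $2^{1-\alpha}$. (After squaring, one side of this inequality is affine and the other concave in the cosine of the angle, so it suffices to check collinear points.) Hence all these losses are admissible.

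For $X=(x_1,\dots,x_m)$ and $p\le1/2$, let $\cD_X$ give mass $p/m$ to each $f_{x_i}$ and mass $1-p$ to $f_0$. Call $X$ \emph{good} if some $\mu\in[-1,1]^q$ satisfies $\|x_i-\mu\|\le0.9\sqrt q$ for all $i$. In that case $r(1,\mu/\sqrt q)$ has zero risk and norm at most $D$, so $\cD_X\in\mathcal P(D,0)$.

From an output $\bw$, define $y\in[-1,1]^q$ by truncating the coordinates of $\sqrt q\,\bv/w_0$ if $w_0\ge r/2$, and put $y=0$ otherwise. Let $E_i$ be the event $\{\ip y{x_i}\le q/20\}$. We claim that
\begin{equation}\label{eq:red}
\cR(\bw)\ge c\min\{1,pD^{1+\alpha}\}\cdot\frac1m\sum_{i=1}^m\mathbf 1_{E_i}.
\end{equation}
If $w_0<r/2$, then $\cR(\bw)\ge f_0(\bw)/2\ge1/32$. Suppose that $w_0\ge r/2$ and $E_i$ holds. Then $\|\sqrt q\,\bv/w_0-x_i\|^2\ge\|y-x_i\|^2\ge0.9q$. The function $\|\bv-w_0x_i/\sqrt q\|-0.9w_0$ is $3$-Lipschitz and is nonpositive on $K_{x_i}$. Therefore $\operatorname{dist}(\bw,K_{x_i})\ge(\sqrt{0.9}-0.9)r/6$, which proves \eqref{eq:red}.

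\emph{Step 2: parameters and group privacy.} Let $q_0=300^2$. If $q<q_0$, put $\kappa=m=1$. Otherwise put
\[
\kappa=\min\Big\{\frac q{q_0},\ \log\frac1\delta\Big\},\qquad m=\min\Big\{\Big\lfloor\sqrt{\frac q{q_0\kappa}}\Big\rfloor,\ \Big\lceil\frac{n\epsilon}\kappa\Big\rceil\Big\}.
\]
In both cases $1\le\kappa\le\log(1/\delta)$. Moreover $1\le m\le e^\kappa$, because either $m=1$, or $\kappa=\log(1/\delta)$ and $m\le n$. Let $p=\min\{1/2,c_1m\kappa/(n\epsilon)\}$, where $c_1=600^{-4}/(4e^5)$. Then
\begin{equation}\label{eq:p}
p\ge c\min\{1,\rho_0\}.
\end{equation}

Generate $S\sim\cD_X^n$ by first drawing $n$ labels in $\{0,1,\dots,m\}$. Replacing $x_i$ changes at most $N\sim\mathrm{Bin}(n,p/m)$ entries of $S$. Let $y'$ be the value of $y$ after such a replacement, and put $K=\kappa/(4\epsilon)$. Conditioning on the labels and applying group privacy gives, for every set $F$,
\begin{equation}\label{eq:group}
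\PP(y\in F)\le e^{\kappa/4}\,\PP(y'\in F)+\tau,\qquad\tau=\min\{K,n\}\,e^{\kappa/4}\delta+\PP(N>K).
\end{equation}
We have $m\min\{K,n\}\le2n$ and $e^{\kappa/4}\delta\le\delta^{3/4}\le n^{-3/2}$. Since $\E N\le4c_1K$, the Chernoff bound gives $\PP(N>K)\le(4ec_1)^K$. Hence $m\,\PP(N>K)\le(4e^5c_1)^{\kappa/4}\le1/600$. For $n\ge n_0:=1200^2$, we conclude that $m\tau\le1/300$.

\emph{Step 3: small dimension.} Suppose that $q<q_0$, and let $x_1$ be uniform. Every $X$ is good, because $m=1$. Apply \eqref{eq:group} with $x_1$ replaced by $-x_1$, and average over $x_1$. By symmetry,
\[
\PP(\ip y{x_1}\ge0)\le e^{1/4}\,\PP(\ip y{x_1}\le0)+\tau .
\]
The two probabilities add up to at least $1$, so $\PP(E_1)\ge0.4$.

\emph{Step 4: large dimension.} Suppose that $q\ge q_0$. Draw $\mu$ uniformly from $[-1,1]^q$. Given $\mu$, draw the signs $x_{ij}$ independently with means $\mu_j$. The variable $\|x_i-\mu\|^2$ is a sum of $q$ independent terms in $[0,4]$, each with mean $2/3$. By Hoeffding's inequality, $X$ fails to be good with probability at most $me^{-q/400}\le1/70$.

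Let $Y_i=\ip y{x_i-\mu}/q$ and $\varphi_j(t)=\E[y_j\mid\mu_j=t]$. Differentiating the likelihood of $(x_{ij})_{i\le m}$ gives
\[
(1-t^2)\varphi_j'(t)=\E\Big[y_j\sum_i(x_{ij}-t)\ \Big|\ \mu_j=t\Big].
\]
Integrating by parts in $t$ and summing over $j$ gives $\sum_i\E Y_i=2\,\E\ip y\mu/q$. Therefore
\begin{equation}\label{eq:fp}
\frac1m\sum_i\frac{\E\ip y{x_i}}q=\Big(\frac12+\frac1m\Big)\sum_i\E Y_i .
\end{equation}
Now replace $x_i$ by a copy that is independent given $\mu$. The resulting $y'$ is independent of $x_i$ given $\mu$, so Hoeffding's inequality gives $\PP(\ip{y'}{x_i-\mu}/q>t)\le e^{-qt^2/2}$. Apply \eqref{eq:group} conditionally on $\mu$, $X$ and the copy. With $t_0=\sqrt{\kappa/(2q)}$, and using $Y_i\le2$, we obtain
\[
\E Y_i\le t_0+e^{\kappa/4}\int_{t_0}^\infty e^{-qt^2/2}\,dt+2\tau\le t_0+\sqrt{\frac\pi{2q}}+2\tau\le2\sqrt{\frac\kappa q}+2\tau .
\]
So the right side of \eqref{eq:fp} is at most $3m\sqrt{\kappa/q}+3m\tau\le0.02$. Markov's inequality for the nonnegative variables $1+\ip y{x_i}/q$ gives $\frac1m\sum_i\PP(E_i)\ge1-1.02/1.05=1/35$.

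In both ranges of $q$ we have shown that $\frac1m\sum_i\PP(E_i\text{ and $X$ is good})\ge1/70$. By \eqref{eq:red} and \eqref{eq:p}, some good $X$ has $\E[\cR(\A(S))\mid X]\ge c\min\{1,D^{1+\alpha}\rho_0\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\Psi=\Psi(D,\nu)$ and $\Pi=D^{1+\alpha}\rho_0$. For the upper bound, if $\Psi+\Pi>1$, output $0$, whose risk is at most $1$. Otherwise, if $\log(1/\delta)\le d$, then $\rho_0=\rho$, and we apply Theorems~\ref{thm:priv} and~\ref{thm:util}(a) with $a=\Psi+\Pi$. If $\log(1/\delta)>d$, use the algorithm of Lemma~\ref{lem:exp} with $G=3D^\alpha$. Its excess empirical risk is at most $C\Pi$. Proposition~\ref{prop:gen} with $r=2D$ and $\delta=0$ bounds its excess population risk by $C(\Psi+\Pi)$.

For the lower bound, $\mathcal P(D,0)\subseteq\mathcal P(D,\nu)$, so Theorem~\ref{thm:lower}(b) gives $\mathfrak M\ge c\min\{1,\Pi\}$. This suffices if $\Psi\le\Pi$. If $\Psi>\Pi$, then $\Psi^2\le\nu\Gamma(D)\le\nu\Pi$ implies $\Psi\le\nu$, and Theorem~\ref{thm:lower}(a) gives $\mathfrak M\ge c\Psi$.
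\end{proof}

\section{Conclusion}\label{sec:conc}

We determined, up to universal constants, the minimax rate of private SCO on $\R^d$ for nonnegative H\"older smooth losses. For $d\ge\log(1/\delta)$ it is attained by gradient perturbation without projection or clipping. Nonnegativity alone improves the statistical rate for non-smooth losses, and the H\"older exponent determines how much of the factor $\sqrt d$ in the private sample complexity is due to privacy.

We did not try to minimize the gradient complexity, which is $O(T+n\sqrt{\epsilon T})$ for Algorithm~\ref{alg} with the smallest permitted batch size. We also do not know whether the logarithmic factors in Theorem~\ref{thm:adapt} can be removed.

\section*{Appendix: Proof of Theorem~\ref{thm:np}}

The learner averages regularized empirical minimizers over a random center. It is a Gaussian analogue of the Steiner point methods for convex body chasing \cite{BKLLS,Sellke}.

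\begin{proof}
Let $s=D/\sqrt d$, let $\xi\sim\mathcal N(0,\mathbf I_d)$, and let $\tau>0$ be chosen below. For $0\le t\le n$, define
\[
M_t(x)=\min_{\bw\in\R^d}\Big\{\sum_{i\le t}\ell(\bw,z_i)+\frac{\|\bw-x\|^2}{2\tau}\Big\},
\]
and let $p_t(x)$ be the minimizer. The proximal map $p_t$ is $1$-Lipschitz, and $\nabla M_t(x)=(x-p_t(x))/\tau$. The learner computes $\bw_t=\E_\xi\,p_t(s\xi)$ and outputs $\bar\bw=\frac1n\sum_{t=0}^{n-1}\bw_t$.

Fix $t\ge1$ and let $\Delta=M_t-M_{t-1}$. Then $\Delta(x)\ge\ell(p_t(x),z_t)\ge0$. The optimality condition gives $p_t(x)=p_{t-1}(x-\tau g)$ for some subgradient $g$ of $\ell(\cdot,z_t)$ at $p_t(x)$. By Lemma~\ref{lem:basic}(b),
\[
\|\nabla\Delta(x)\|=\|p_{t-1}(x)-p_t(x)\|/\tau\le\|g\|\le2\Delta(x)^{\alpha/(1+\alpha)}.
\]
In particular, $\Delta^{1/(1+\alpha)}$ is $2$-Lipschitz. Write $m_t=\E_\xi\Delta(s\xi)=(ys)^{1+\alpha}$ with $y\ge0$. We claim that
\begin{equation}\label{eq:move}
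\|\E_\xi\nabla\Delta(s\xi)\|\le C_1\alpha^{-1/2}s^\alpha y
\end{equation}
for a universal constant $C_1$. This is trivial if $y=0$. If $y\ge1$, Jensen's inequality bounds the left side by $2(ys)^\alpha\le2s^\alpha y$. Let $0<y<1$. Gaussian concentration for $\Delta(s\xi)^{1/(1+\alpha)}$ gives $(\E_\xi\Delta(s\xi)^2)^{1/2}\le Cs^{1+\alpha}$. Let $\bu$ be a unit vector and put $K=\sqrt{8\log(1/y)}$. Integrate by parts, split according to whether $\ip\bu\xi\le K$, and use the Cauchy--Schwarz inequality on the tail:
\[
\ip\bu{\E_\xi\nabla\Delta(s\xi)}=\frac1s\E_\xi\big[\ip\bu\xi\Delta(s\xi)\big]\le\frac{Km_t+Cs^{1+\alpha}e^{-K^2/8}}s=s^\alpha y\,(Ky^\alpha+C).
\]
Since $Ky^\alpha\le C\alpha^{-1/2}$, this proves \eqref{eq:move}.

Given $\theta\in(0,1]$, choose $\tau$ so that $C_1\alpha^{-1/2}\tau s^{\alpha-1}=\theta$. Then \eqref{eq:move} says that $\|\bw_t-\bw_{t-1}\|\le\theta m_t^{1/(1+\alpha)}$. By Jensen's inequality, $\ell(\bw_t,z_t)\le m_t$. Lemma~\ref{lem:basic}(a) and (b) now give
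\[
\ell(\bw_{t-1},z_t)\le(1+2\theta+\theta^{1+\alpha})\,m_t\le(1+3\theta)\,m_t .
\]
The $m_t$ telescope:
\[
\sum_{t=1}^nm_t=\E_\xi M_n(s\xi)\le\sum_{t=1}^n\ell(\bw^*,z_t)+\frac{D^2}\tau,\qquad\frac{D^2}\tau=\frac{C_1\alpha^{-1/2}\,n\,\Gamma(D)}\theta .
\]
Because $\bw_{t-1}$ is independent of $z_t$, taking expectations and using convexity gives
\[
\E\,\cR(\bar\bw)\le(1+3\theta)\big(\cR(\bw^*)+C_1\alpha^{-1/2}\,\Gamma(D)/\theta\big).
\]
The choice $\theta=\min\{1,\sqrt{\Gamma(D)/\nu}\}$ completes the proof.
\end{proof}

\end{document}
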